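\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Exact System Times for Poisson Priority Traffic over a Link with General Operating and Interruption Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the stationary distribution of the packet system time on a link that alternates between operating and interruption periods and carries any number of Poisson priority classes. Operating periods, interruption periods and service times are independent and have arbitrary distributions with finite means. The queue is stable, and an interrupted service is resumed. We treat the four disciplines studied by Azarfar, Frigon and Sans\`o: non-preemptive, exceptional non-preemptive, preemptive, and preemption in case of failure. Their exact results concern averages and require exponential operating periods. We obtain the system time transform by a recursion over the classes whose steps are explicit Wiener--Hopf integrals, together with a convergent series for the last discipline. Under finite second moments we also derive the exact average system time. For the preemptive and exceptional non-preemptive disciplines, it equals a two-moment formula up to an error that we bound explicitly when the operating period has bounded mean residual life. Finally, for exponential operating periods, we solve preemption in case of failure in closed form for any number of classes and general service times.
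\end{abstract}

\section{Introduction}

A cognitive radio link transmits only while a channel is available to it. When several traffic classes share the link, their delays are those of a priority queue whose server alternates between operating periods and recovery (interruption) periods. The operating periods need not be exponential. For example, a protocol may require the channel to be released after a fixed time.

Our objective is to solve this queue without any assumption on the form of the distributions. The difficulty is that the time left until the next interruption is then correlated with the contents of the queue. Its law at the start of a transmission depends on the class and on the discipline.

\subsection{Related Work}

Azarfar, Frigon and Sans\`o \cite{afs} studied this model under the non-preemptive and preemptive disciplines. They also introduced two disciplines that make use of the interruptions, called exceptional non-preemptive and preemption in case of failure. Their exact average system times require exponential operating periods. For other operating periods they approximate the time left at the start of a transmission by its equilibrium law. For preemption in case of failure they treat two classes, and the analysis is exact only if the low priority service time is exponential as well.

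More is known for a single class. Federgruen and Green gave bounds and approximations for general operating periods \cite{fg1} and an exact method for phase-type ones \cite{fg2}. Sengupta \cite{sen} related the workload, for general periods, to a GI/G/1 waiting time. Reductions of this kind, in which Poisson traffic is absorbed into busy periods, also appear in the work of Hooke \cite{hooke} and Ott \cite{ott}. Section~\ref{sec:single} is built on this idea. Workload decompositions for alternating L\'evy inputs are given in \cite{bk}. The total workload, however, does not determine the delay of a class that lower classes can block.

Matrix-analytic methods cover service interruptions \cite{ts} and non-preemptive priorities \cite{takine} when the modulating process has finitely many phases. We use the classical view of lower priority transmissions as vacations \cite{ky}, and \cite{takine} is the closest finite-phase counterpart of our recursion. The recent explicit means of \cite{takine26}, for discrete-time on--off sources, rely on geometric idle periods. Preemption at checkpoints is covered by the analysis of \cite{soap}, and preemption overhead by \cite{rps}. Neither model has an external alternating renewal channel. We know of no exact multi-class analysis with arbitrary operating periods for any of the three disciplines of \cite{afs} in which blocking occurs.

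\subsection{Contributions}

Theorem~\ref{th:main} gives the system time transform of every class under all four disciplines. It holds for any number of Poisson classes and any independent operating, recovery and service time distributions with finite means, provided that the queue is stable. The preemptive case is a short step from the single-class reduction. The main work concerns the other three disciplines, for which we find the exact law of the remaining operating time whenever a packet takes the server.

Theorem~\ref{th:mean} gives the average system time when second moments are finite. It separates a leading term from a correction, and bounds the correction by the variation of the mean residual life of the operating period. The correction vanishes in the exponential case. Theorem~\ref{th:exp} gives a closed form for preemption in case of failure with exponential operating periods, general service times and any number of classes.

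Section~\ref{sec:model} defines the model. Section~\ref{sec:single} treats a single merged traffic class, and Section~\ref{sec:prio} uses it to solve the four disciplines. Averages are derived in Section~\ref{sec:mean} and the exponential case in Section~\ref{sec:exp}. Section~\ref{sec:num} contains numerical comparisons, and Section~\ref{sec:concl} concludes.

\section{Cognitive Radio Queue Model}
\label{sec:model}

The channel alternates between operating periods distributed as $Y$ and recovery periods distributed as $R$. The end of an operating period is a \emph{failure}. Packets of class $i=1,\dots,N$ arrive in a Poisson process of rate $\lambda_i>0$ and need $T_i$ units of operating time. All periods, service times and arrival processes are independent. The variables $Y$, $R$ and $T_i$ are positive with finite means. Lower indices have higher priority, each class is served in order of arrival, and interrupted service is resumed without loss.

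We write $\widehat Z(s)=E[e^{-sZ}]$, $\lambda=\sum_i\lambda_i$, $\rho_i=\lambda_iE[T_i]$ and, for $0\le j\le N$,
\begin{gather*}
\nu=\frac1{E[Y]+E[R]},\qquad p=\nu E[Y],\qquad
\sigma_j=\sum_{k\le j}\rho_k,\qquad \delta_j=p-\sigma_j,\\
\eta_j(s)=\sum_{k\le j}\lambda_k\bigl(1-\widehat T_k(s)\bigr).
\end{gather*}
The stability condition $\delta_N>0$ is assumed throughout.

The \emph{preemptive} discipline (Pr) always transmits the oldest packet of the highest class present. In the other three disciplines, that packet is \emph{selected} whenever the server is free and the channel is operating. It then keeps the server for an interval that we call a \emph{hold}.
\begin{itemize}
\item \emph{Exceptional non-preemptive} (ENo): the hold lasts until the packet is complete.
\item \emph{Non-preemptive} (Non): as ENo, except that a packet reaching an empty system during a recovery period is selected at once.
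\item \emph{Preemption in case of failure} (FP): the hold ends at completion or at the next failure, whichever comes first. After a failure, the next selection is made when the recovery period ends.
\end{itemize}
Since the distributions may have atoms, we need a rule for ties. An operating period includes its right endpoint. A completion at that instant, and the selection that follows it, are handled before the failure.

We take the channel and the arrivals to be stationary on the whole time axis. The channel is ergodic and the arrivals are mixing, so they are jointly ergodic. Since $\delta_N>0$, Loynes' construction \cite{bb} gives a finite stationary workload that vanishes at arbitrarily early and arbitrarily late times. Each discipline therefore has a stationary ergodic version, which is the one we study. The system is called \emph{idle} when it is empty and the channel is operating. This has probability $\delta_N$. The system time of a typical class $i$ packet is $D_i$.

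At any instant, $Q$ denotes the remaining recovery time, which is zero while the channel operates. The variable $X$ denotes the operating time left until the next failure. During a recovery period, $X$ is the length of the coming operating period. If $U$ is an amount of work, the \emph{transform of the state} $(U,X,Q)$ is
\begin{equation}
\Psi(s,z)=E\bigl[e^{-sU-zX-(s+z)Q}\bigr],\qquad \Real s\ge0,\ \Real z\ge0 .
\end{equation}
We also set
\begin{equation}
\kappa(s,z)=\widehat Y(z)\widehat R(s+z),\qquad H=(1-p)X-pQ .
\end{equation}
Thus $\kappa$ is the transform of the state $(0,Y,R)$.

\section{Single Traffic Class Analysis}
\label{sec:single}

In this section, classes $1,\dots,j$ are merged into one. The value $j=0$, meaning no arrivals, is allowed.

\subsection{Busy periods}

Start from a state $(U,X,Q)$ that is independent of the future arrivals and of the later channel periods, and admit arrivals of classes $1,\dots,j$ only. Let $\tau$ be the first time at which the channel is operating and no work remains. We call this a \emph{level $j$ passage}, and write $X_\tau$ for the value of $X$ at its end.

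Let $\mathcal B_j(u)$ be the time that an uninterrupted server needs to clear work $u$ together with these arrivals. It is classical \cite{takagi} that $\mathcal B_j$ has stationary independent increments, and that
\begin{equation}
E[\mathcal B_j(u)]=\frac u{1-\sigma_j},\qquad
E\bigl[e^{-w\mathcal B_j(u)}\bigr]=e^{-u\Phi_j(w)},\qquad
\Phi_j(w)=w+\eta_j(\Phi_j(w))
\label{eq:Phi}
\end{equation}
for $\Real w\ge0$. The last equation has a unique root in the closed right half-plane, because $|\eta_j'|\le\sigma_j<1$ there.

Remove the recovery periods from the time axis. The remaining arrivals form a Poisson stream, independent of the channel and of the batches of work that arrive in the recovery periods. Let $R_n$ and $Y_n$ be the two periods that follow the $n$th failure. The initial work is $U$ plus the work arriving during $Q$. Define $B_0+\dots+B_n$ as the operating time needed to clear the initial work, the batches of $R_1,\dots,R_n$ and the Poisson stream, if those batches were present from the start.

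By the strong Markov property, the triples $(R_n,Y_n,B_n)$, $n\ge1$, are i.i.d.\ and independent of $(X,Q,B_0)$. Each $B_n$ is distributed as $\mathcal B_j$ evaluated at the work arriving in $R_n$. Put
\begin{equation}
S_n=\sum_{l=1}^n(Y_l-B_l),\qquad Z_n=X-B_0+S_n,\qquad
\Theta_n=Q+B_0+\sum_{l=1}^n(R_l+B_l).
\end{equation}
Failure $n+1$ occurs at operating time $X+Y_1+\dots+Y_n$. If the passage has not ended by failure $n$, it ends by failure $n+1$ exactly when $B_0+\dots+B_n$ does not exceed this time. Hence
\begin{equation}
(\tau,X_\tau)=(\Theta_{n^*},Z_{n^*}),\qquad n^*=\min\{n\ge0:Z_n\ge0\}.
\label{eq:walk}
\end{equation}
From (\ref{eq:Phi}),
\begin{equation}
E[Y_1-B_1]=\frac{\delta_j}{\nu(1-\sigma_j)}>0,\qquad
E[R_1+B_1]=\frac{1-p}{\nu(1-\sigma_j)},
\label{eq:drift}
\end{equation}
so $n^*$ is finite. For $q\ge0$ and imaginary $z$, the number $s=\Phi_j(q-z)$ satisfies $q+\eta_j(s)=s+z$. If $\Psi$ is the transform of the initial state, we therefore have
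\begin{align}
E\bigl[e^{-q\Theta_0-zZ_0}\bigr]&=\Psi(\Phi_j(q-z),z),\label{eq:init}\\
k_j^q(z):=E\bigl[e^{-q(R_1+B_1)-z(Y_1-B_1)}\bigr]&=\kappa(\Phi_j(q-z),z).\label{eq:step}
\end{align}

Suppose that $\psi(z)=\int e^{-zx}\mu(dx)$ on the imaginary axis, where $\mu$ is a finite signed measure on $\mathbb R$. We write $[\psi]_+$ for the transform of the restriction of $\mu$ to $[0,\infty)$. By Fourier inversion,
\begin{equation}
[\psi]_+(z)=\lim_{c\to\infty}\int_{-c}^{c}\psi(\im y)
\Bigl(\frac1{2\pi(z-\im y)}+\frac1{4c}\Bigr)dy,\qquad \Real z>0,
\end{equation}
and the values on the axis follow by continuity. The term $1/(4c)$ supplies the missing half of an atom at zero. For $q>0$ define
\begin{equation}
K_j^q=\exp\bigl([\log(1-k_j^q)]_+\bigr),\qquad
(\cP_j^q\Psi)(z)=K_j^q(z)\left[\frac{\Psi(\Phi_j(q-\cdot),\cdot)}{K_j^q}\right]_+(z),
\label{eq:P}
\end{equation}
and let $\cP_j^0\Psi=\lim_{q\downarrow0}\cP_j^q\Psi$. The next lemma applies the standard Wiener--Hopf and Wald arguments to (\ref{eq:walk}).

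\begin{lemma}\label{lem:pass}
For a level $j$ passage from a state with transform $\Psi$, and for $q\ge0$,
\begin{equation}
E\bigl[e^{-q\tau-zX_\tau}\bigr]=(\cP_j^q\Psi)(z).
\label{eq:pass}
\end{equation}
This remains true if the same bounded weight, determined at the start, is inserted on the left and in $\Psi$. If $U$, $X$ and $Q$ are integrable, then so are $\tau$ and $X_\tau$, and
\begin{equation}
\delta_jE[\tau]=E[U-H]+(1-p)E[X_\tau].
\label{eq:wald}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $q>0$ and drop the indices. The measure with transform $k$ has mass less than one, so $\log(1-k)=-\sum_{n\ge1}k^n/n$ converges in total variation. Thus $1-k=KK_-$, where $K$ and $1/K$ are transforms of finite measures on $[0,\infty)$, and $K_-$ is the transform of a finite measure on $(-\infty,0]$.

Let $\zeta$ be the function (\ref{eq:init}) and $\Omega$ the left side of (\ref{eq:pass}). Let $\Xi(z)=\sum_nE[e^{-q\Theta_n-zZ_n};n<n^*]$, which is the transform of a finite measure on $(-\infty,0)$. Summing over $n\le n^*$ in two ways gives $\Omega+\Xi=\zeta+k\Xi$, that is,
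\[
\Omega/K+\Xi K_-=\zeta/K .
\]
The first term on the left is carried by $[0,\infty)$ and the second by $(-\infty,0)$. This proves (\ref{eq:pass}), and a weight changes nothing in the argument. The case $q=0$ follows by dominated convergence.

For a random walk with finite positive mean, the expected number of steps needed to reach $[x,\infty)$ is at most a constant times $1+x$, for $x\ge0$ \cite{gut}. Hence $E[n^*]<\infty$ when the state is integrable. By (\ref{eq:drift}), the increments of $\delta_j\Theta_n-(1-p)Z_n$ have mean zero. Wald's identity gives integrability and
\[
\delta_jE[\tau]-(1-p)E[X_\tau]=\delta_jE[Q]+(1-\sigma_j)E[B_0]-(1-p)E[X].
\]
Since $(1-\sigma_j)E[B_0]=E[U]+\sigma_jE[Q]$, the right side is $E[U-H]$.
\end{IEEEproof}

\subsection{The channel seen by an idle system}

Take $j=N$. Let $I$ be the value of $S_n$ at the first $n\ge1$ with $S_n\ge0$. Then $0<E[I]<\infty$. Let $\chi$ be the defective transform of the first negative value of $S_n$. The Wiener--Hopf factorization and the Spitzer--Baxter identity \cite[Ch.~XVIII]{feller} state that
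\begin{align}
1-k_N^0(z)&=(1-\widehat I(z))(1-\chi(z)),&&\Real z=0,\label{eq:WH}\\
1-\widehat I(z)&=\exp\Bigl(-\sum_{n\ge1}\tfrac1nE[e^{-zS_n};S_n\ge0]\Bigr)
=\lim_{q\downarrow0}K_N^q(z),&&\Real z>0.\label{eq:SB}
\end{align}

\begin{lemma}\label{lem:idle}
Under each of the four disciplines,
\begin{equation}
P_a(z):=E[e^{-zX};\mathrm{idle}]=\delta_N\frac{1-\widehat I(z)}{zE[I]} .
\label{eq:Pa}
\end{equation}
\end{lemma}

\begin{IEEEproof}
It suffices to take $z>0$. Let $(U,X,Q)$ be the stationary state at time zero, with $U$ the total work. The cumulative idle time reaches $u>0$ at the end $\tau(u)$ of the level $N$ passage from $(U+u,X,Q)$. The ergodic theorem, bounded convergence and (\ref{eq:walk}) give
\begin{equation}
\frac{P_a(z)}{\delta_N}=\lim_{c\to\infty}\frac1c\int_0^cE[e^{-zX_{\tau(u)}}]\,du
=\lim_{c\to\infty}\frac1c\int_0^cE\bigl[\omega(\mathcal B_N(u)-Z_0)\bigr]du .
\label{eq:cesaro}
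\end{equation}
Here $Z_0$ belongs to the state $(U,X,Q)$ and is independent of $\mathcal B_N(u)\ge u$. The function $\omega(x)$ is the transform, at $z$, of the overshoot of $S_n$ when it first reaches $[x,\infty)$.

For $x>0$ this is the overshoot of a renewal process with increments $I$. So $\omega$ is the convolution of its renewal measure with
\[
g(x)=E[e^{-z(I-x)};I\ge x]\,\ind\{x>0\}.
\]
The function $g$ is almost everywhere continuous and at most $\Pr(I\ge x)$, so it is directly Riemann integrable. Its integral is $(1-\widehat I(z))/z$. If $I$ is non-arithmetic, the key renewal theorem \cite[Ch.~XI]{feller} gives $\omega(x)\to\int g/E[I]$, and (\ref{eq:Pa}) follows.

If $I$ has span $d$, the arithmetic renewal theorem shows that $\omega(x)-\omega^*(x)\to0$, where $\omega^*(x)=d\sum_{n\in\mathbb Z}g(x+nd)/E[I]$. This function is periodic and Riemann integrable, with average $\int g/E[I]$. For real $y\ne0$, (\ref{eq:Phi}) implies $\Phi_N(\im y)\ne0$, so $c^{-1}\int_0^ce^{-u\Phi_N(\im y)}du\to0$. The law of $\mathcal B_N(u)-Z_0$ modulo $d$, averaged over $u\in[0,c]$, therefore converges to the uniform law. The limit in (\ref{eq:cesaro}) is again $\int g/E[I]$.
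\end{IEEEproof}

\section{Priority Queueing}
\label{sec:prio}

Consider Non, ENo or FP. Let $U_i$ be the unfinished work of classes $1,\dots,i$, plus the operating time left in the current hold if a packet of a class $k>i$ holds the server. Let $\Psi_i$ be the transform of the stationary state $(U_i,X,Q)$. Let $f_i(s)$ be $\nu$ times the transform of $U_i$ at a typical failure.

Number the holds of a typical class $k$ packet by $m=1,2,\dots$. Let $\ell_m$ be the operating time used in hold $m$, and $(X_m,Q_m)$ the channel state at its start. Then $\sum_m\ell_m=T_k$. Define
\begin{align}
\beta_k(s,z)&=E\Bigl[\sum_me^{-zX_m-(s+z)Q_m}(1-e^{-s\ell_m})\Bigr],\label{eq:beta}\\
b_i(s,z)&=sP_a(z)+\sum_{k>i}\lambda_k\beta_k(s,z).\label{eq:b}
\end{align}

The process $\xi=e^{-sU_i-zX-(s+z)Q}$ is bounded and stationary, and its jumps have finite rate. By rate conservation \cite{bb}, its mean derivative and its mean total jump per unit time add up to zero. Counting simultaneous jumps one after the other, the contributions are as follows.
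\begin{itemize}
\item Between jumps, $\xi'=(s+z)\xi$, except that $\xi'=z\xi$ when the system is idle. This gives $(s+z)\Psi_i-sP_a(z)$.
\item Arrivals of classes $k\le i$ see the stationary state and add $T_k$ to $U_i$. They give $-\eta_i(s)\Psi_i$.
\item At a failure, $(X,Q)$ jumps from $(0,0)$ to a fresh pair $(Y,R)$. This gives $-f_i(s)(1-\kappa(s,z))$.
\item A class $k>i$ is selected only when $U_i=0$, and $U_i$ then jumps to $\ell_m$. This gives $-\lambda_k\beta_k(s,z)$.
\end{itemize}
We obtain the balance equation
\begin{equation}
\bigl(s+z-\eta_i(s)\bigr)\Psi_i(s,z)=b_i(s,z)+f_i(s)\bigl(1-\kappa(s,z)\bigr).
\label{eq:bal}
\end{equation}

Once $b_i$ is known, this equation determines both $f_i$ and $\Psi_i$. Take $s$ imaginary and $z=\eta_i(s)-s$. Then $\Real z\ge0$ and the left side vanishes, so
\begin{equation}
f_i(s)=\frac{b_i(s,\eta_i(s)-s)}{\kappa(s,\eta_i(s)-s)-1},\qquad\Real s=0 .
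\label{eq:f}
\end{equation}
Here $\kappa(s,\eta_i(s)-s)=E[e^{s(Y-A)}]$, where $A$ is the work of classes $1,\dots,i$ arriving during $Y+R$. Since $E[Y-A]=\delta_i/\nu\neq0$, the denominator vanishes only on a discrete set, where $f_i$ is given by continuity. The function $f_i$ is bounded and analytic in the right half-plane and continuous up to its boundary. Hence
\begin{equation}
f_i(s)=\frac1\pi\int_{-\infty}^{\infty}\frac{\Real s}{|s-\im y|^2}f_i(\im y)\,dy,\qquad\Real s>0.
\label{eq:poisson}
\end{equation}
Division in (\ref{eq:bal}) now gives $\Psi_i$. For each $s$, at most one value of $z$ has to be filled in by continuity.

It remains to pass from $\Psi_i$ to $\beta_i$ and to the system time. A tagged class $i$ arrival sees the stationary state, independently of its own service time. Before selecting this packet, the server performs the work $U_i$ and that of later arrivals of classes $1,\dots,i-1$, and nothing else. The time $W_i$ to the first selection is therefore a level $i-1$ passage from $(U_i,X,Q)$, with one exception under Non that is treated below. We define
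\begin{align*}
w_i^q(s,z)&=E\bigl[e^{-qW_i-zX_1-(s+z)Q_1}\bigr],&
d_i^q(z)&=E\bigl[e^{-qD_i-zX^{\rm dep}}\bigr],
\end{align*}
where $X^{\rm dep}$ is the value of $X$ when the packet departs.

\subsection{Non-preemptive}

The exception is an arrival to an empty system during a recovery period. To account for it, we need the rate $\nu_0=f_N(+\infty)$ of failures that find the system empty.

In (\ref{eq:bal}) take $i=N$, $z=-w$ imaginary and $s=\Phi_N(w)$. The left side vanishes. Insert (\ref{eq:WH}) and (\ref{eq:Pa}), and cancel $1-\widehat I(z)$, whose imaginary zeros are isolated. This leaves
\[
w\,f_N(\Phi_N(w))\bigl(1-\chi(-w)\bigr)=\delta_N\Phi_N(w)/E[I].
\]
Both sides are analytic for $\Real w>0$ and continuous up to the axis, so they agree in the half-plane. As $w\to+\infty$, we have $\chi(-w)\to0$ and $\Phi_N(w)/w\to1$. Thus $\nu_0=\delta_N/E[I]$.

After such a failure, the system is still empty at age $y$ of the recovery period with probability $e^{-\lambda y}$. The part of $\Psi_i$ that comes from an empty system in recovery is therefore
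\begin{equation}
P_u(s,z)=\frac{\delta_N}{E[I]}\,\widehat Y(z)\,E\Bigl[\int_0^Re^{-\lambda y-(s+z)(R-y)}dy\Bigr].
\label{eq:Pu}
\end{equation}
On this event $W_i=0$. Applying Lemma~\ref{lem:pass} to its complement gives
\begin{equation}
w_i^q(s,z)=\bigl(\cP_{i-1}^q(\Psi_i-P_u)\bigr)(z)+P_u(s,z).
\label{eq:wNon}
\end{equation}
The packet has a single hold, which is a level $0$ passage from $(T_i,X_1,Q_1)$. Its length $T_i$ is independent of $(W_i,X_1,Q_1)$. Using Lemma~\ref{lem:pass} with the weight $e^{-qW_i}$, we get
\begin{equation}
\beta_i(s,z)=\bigl(1-\widehat T_i(s)\bigr)w_i^0(s,z),\qquad
d_i^q=\cP_0^q\bigl\{\widehat T_i(s)\,w_i^q(s,z)\bigr\}.
\label{eq:dNon}
\end{equation}

\subsection{Exceptional non-preemptive}

No packet is selected during a recovery period. Hence $Q_1=0$, and
\begin{equation}
w_i^q=\cP_{i-1}^q\Psi_i
\label{eq:wENo}
\end{equation}
does not depend on $s$. With this $w_i^q$, equations (\ref{eq:dNon}) hold by the same argument.

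\subsection{Preemptive}

Classes $k>i$ do not affect class $i$, so we delete them and take $N=i$, in (\ref{eq:Pa}) as well. Then $U_i$ is the total work, which does not depend on the discipline, and (\ref{eq:bal}) holds with $b_i=sP_a(z)$. The system time is a level $i-1$ passage from $(U_i+T_i,X,Q)$, so
\begin{equation}
d_i^q=\cP_{i-1}^q\bigl\{\widehat T_i(s)\Psi_i(s,z)\bigr\}.
\label{eq:dPr}
\end{equation}

\subsection{Preemption in case of failure}

A passage may end exactly at a failure, for instance when the tagged packet is blocked until that failure. We then assign the packet a hold of length zero. This changes neither the schedule nor (\ref{eq:beta}). With this convention $Q_m=0$ for all $m$, and (\ref{eq:wENo}) holds. Let $\mu_1^q(dx)$ be the measure with transform $w_i^q$.

When a hold starts, no higher priority packet is present. Suppose that it starts with $X_m=x$ and does not complete the packet. It then lasts $x$ units of time and ends at a failure. The next hold starts after a level $i-1$ passage whose initial work is the higher priority work that arrived during the hold, and whose channel state is a fresh pair $(Y,R)$. By Lemma~\ref{lem:pass}, the law of $X_{m+1}$, discounted at rate $q$ from the start of hold $m$, is the kernel $\Gamma^q$ given by
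\begin{equation}
\int e^{-zx'}\Gamma^q(x,dx')=\cP_{i-1}^q\bigl\{e^{-(q+\eta_{i-1}(s))x}\kappa(s,z)\bigr\}(z).
\label{eq:Gamma}
\end{equation}
This step depends on the past only through $x$. In particular, the packet length only decides when the sequence of holds stops.

Put
\[
\mu_m^q=\mu_1^q(dx_1)\Gamma^q(x_1,dx_2)\cdots\Gamma^q(x_{m-1},dx_m),\qquad
t_m=T_i-x_1-\dots-x_{m-1}.
\]
Hold $m$ takes place if $t_m>0$. It then has length $\min(x_m,t_m)$, and it is the last one if $t_m\le x_m$. With expectations taken over $T_i$,
\begin{align}
\beta_i(s,z)&=\sum_{m\ge1}E\int\ind\{t_m>0\}\,e^{-zx_m}\bigl(1-e^{-s\min(x_m,t_m)}\bigr)\,d\mu_m^0,\label{eq:bFP}\\
d_i^q(z)&=\sum_{m\ge1}E\int\ind\{0<t_m\le x_m\}\,e^{-qt_m-z(x_m-t_m)}\,d\mu_m^q.\label{eq:dFP}
\end{align}
Both series converge absolutely. Their absolute sums are at most $|s|E[T_i]$ and $1$, respectively.

\subsection{The complete solution}

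The function $b_i$ involves only the $\beta_k$ with $k>i$, and $b_N=sP_a(z)$ is known from Lemma~\ref{lem:idle}. The identities above therefore form a recursion in which no unknown remains. We have proved the following result.

\begin{theorem}\label{th:main}
Consider the model of Section~\ref{sec:model}, with any $N$, any distributions of $Y,R,T_1,\dots,T_N$ with finite means, and $\delta_N>0$. The system time transforms $\widehat D_i(q)=d_i^q(0)$, $q>0$, are obtained as follows. Compute $P_a$ from (\ref{eq:SB}) and (\ref{eq:Pa}). Then, for $i=N,N-1,\dots,1$:
\begin{enumerate}
\item compute $b_i$ from (\ref{eq:b}), $f_i$ from (\ref{eq:f}) and (\ref{eq:poisson}), and $\Psi_i$ from (\ref{eq:bal});
\item compute $\beta_i$ and $d_i^q$ from (\ref{eq:Pu})--(\ref{eq:dNon}) for Non, from (\ref{eq:wENo}) and (\ref{eq:dNon}) for ENo, and from (\ref{eq:wENo}) and (\ref{eq:Gamma})--(\ref{eq:dFP}) for FP.
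\end{enumerate}
For Pr, class $i$ requires only step 1, with $N$ replaced by $i$, followed by (\ref{eq:dPr}).
\end{theorem}

\section{Average System Time}
\label{sec:mean}

In this section $Y$, $R$ and all $T_k$ have finite second moments. Put
\[
M_i=\sum_{k\le i}\lambda_kE[T_k^2],\qquad
v=\nu\bigl((1-p)^2\mathrm{Var}(Y)+p^2\mathrm{Var}(R)\bigr).
\]
We also need the following averages, all taken under laws found in Sections~\ref{sec:single} and~\ref{sec:prio}.
\begin{itemize}
\item $x_0=E[I^2]/(2E[I])$ is the mean of $X$ in an idle system, and $y_k$ is its mean at class $k$ departures.
\item Under Non and ENo, $x_k=E[X_1]$ for a class $k$ packet. Under FP, $x_k$ is the time average of $X$ during class $k$ transmissions, that is, $x_k=E[\sum_m(X_m\ell_m-\ell_m^2/2)]/E[T_k]$.
\item Under FP, $J_k=E[\sum_m\ell_m^2]\le E[T_k^2]$, and $L_k\le E[T_k]$ is the mean length of the last hold.
\item Under Non, $\theta=E[Q_1]$. By (\ref{eq:Pu}),
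$\theta=\delta_N\bigl(\lambda E[R]-1+\widehat R(\lambda)\bigr)/(\lambda^2E[I])$ for every class.
\end{itemize}

\begin{theorem}\label{th:mean}
Under the assumptions of Theorem~\ref{th:main} and finite second moments,
\begin{align}
\text{\rm Pr:}\quad E[D_i]&=\frac{M_i+v}{2\delta_i\delta_{i-1}}+\frac{E[T_i]}{\delta_{i-1}}+\varepsilon_i,\label{eq:mPr}\\
\text{\rm ENo:}\quad E[D_i]&=\frac{M_N+v}{2\delta_i\delta_{i-1}}+\frac{E[T_i]}{p}+\varepsilon_i,\label{eq:mENo}\\
\text{\rm Non:}\quad E[D_i]&=\frac{M_N+v}{2\delta_i\delta_{i-1}}+\frac{E[T_i]}{p}
+\theta\Bigl(1-\frac{p\,\delta_N}{\delta_i\delta_{i-1}}\Bigr)+\varepsilon_i,\label{eq:mNon}\\
\text{\rm FP:}\quad E[D_i]&=\frac{M_i+v+p\sum_{k>i}\lambda_kJ_k}{2\delta_i\delta_{i-1}}
+\frac{E[T_i]-\sigma_{i-1}L_i}{\delta_{i-1}}+\varepsilon_i.\label{eq:mFP}
\end{align}
The correction, evaluated under the discipline concerned, is
\begin{equation}
\varepsilon_i=\frac{1-p}{\delta_{i-1}}\Bigl(\bar y_i-\frac{\delta_Nx_0+\sum_{k>i}\rho_kx_k}{\delta_i}\Bigr).
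\label{eq:eps}
\end{equation}
Here $\bar y_i=y_i$ for Pr and FP, $\bar y_i=(\delta_{i-1}y_i+\sigma_{i-1}x_i)/p$ for Non and ENo, and $N$ is replaced by $i$ for Pr. If $m_-\le E[Y-y\mid Y\ge y]\le m_+$ for all $y\ge0$ with $\Pr(Y\ge y)>0$, then
\begin{equation}
|\varepsilon_i|\le\frac{(1-p)(m_+-m_-)}{\delta_{i-1}} .
\label{eq:bound}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{1) The work found on arrival.} The stationary $X$ and $Q$ are integrable, and hence $x_0<\infty$. We show by downward induction that $U_i$ is integrable, and we find $u_i=E[U_i-H]$.

For $k>i$ we have $x_k<\infty$. Under Non and ENo this follows from the induction hypothesis and Lemma~\ref{lem:pass}. Under FP it follows from $\rho_kx_k\le E[X]$. Let $H_m$ be the value of $H$ at the start of hold $m$. The expectation $\gamma_k=E[\sum_m(\ell_m^2/2-H_m\ell_m)]$ then converges absolutely, and
\begin{equation}
\gamma_k+(1-p)x_kE[T_k]=
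\begin{cases}
E[T_k^2]/2&\text{(ENo)},\\
E[T_k^2]/2+p\theta E[T_k]&\text{(Non)},\\
pJ_k/2&\text{(FP)}.
\end{cases}
\label{eq:gamma}
\end{equation}

In (\ref{eq:bal}) take $s$ imaginary and $z=-(1-p)s$, so that $\Psi_i=E[e^{-s(U_i-H)}]$. The variable $(1-p)Y-pR$ has mean zero and variance $v/\nu$. As $s\to0$,
\begin{align*}
s+z-\eta_i(s)&=\delta_is+M_is^2/2+o(s^2),\\
sP_a(z)&=\delta_Ns+(1-p)\delta_Nx_0s^2+o(s^2),\\
\beta_k(s,z)=sE\Bigl[\sum_m\int_0^{\ell_m}e^{s(H_m-u)}du\Bigr]&=E[T_k]s-\gamma_ks^2+o(s^2),\\
f_i(s)(1-\kappa(s,z))&=-vs^2/2+o(s^2).
\end{align*}
Since $\delta_N+\sum_{k>i}\rho_k=\delta_i$, we get $\Psi_i=1-u_is+o(s)$, where
\begin{equation}
\delta_iu_i=\frac{M_i+v}2+\sum_{k>i}\lambda_k\gamma_k-(1-p)\delta_Nx_0 .
\label{eq:u}
\end{equation}
This expansion implies that averages of independent copies of $U_i-H$ converge in probability to $u_i$. The negative part of $U_i-H$ is integrable, so the strong law of large numbers forces $E[U_i-H]=u_i<\infty$. This completes the induction.

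\emph{2) The system time.} Let $V$ be the work of classes $1,\dots,i-1$ left behind by the tagged packet. Let $\tau$ be the length of the level $i-1$ passage from $(U_i+T_i,X,Q)$ that starts at its arrival. This passage consists of $D_i$ followed by a level $i-1$ passage from $(V,X^{\rm dep},0)$. The latter state is integrable, because $V\le\tau$ and $X^{\rm dep}\le\tau+X_\tau$. Applying (\ref{eq:wald}) to both passages and subtracting gives
\begin{equation}
\delta_{i-1}E[D_i]=u_i+E[T_i]+(1-p)y_i-E[V].
\label{eq:ED}
\end{equation}

Under Pr, $V=0$. Otherwise $V$ is the higher priority work that arrives during the last hold. Neither the duration of a hold nor its being the last depends on the arrivals after its start. So $E[V]$ is $\sigma_{i-1}$ times the mean duration of the last hold. That mean is $L_i$ under FP. Under ENo it is $(E[T_i]+(1-p)(y_i-x_i))/p$, by (\ref{eq:wald}) with $j=0$. Under Non the same expression is increased by $\theta$. Substituting these values, (\ref{eq:gamma}) and (\ref{eq:u}) in (\ref{eq:ED}) gives (\ref{eq:mPr})--(\ref{eq:eps}).

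\emph{3) The bound.} Consider a typical operating period, of length $Y$. On the event $Y\ge y$, the schedule up to age $y$ is the one that would occur if the period never ended, and the latter schedule is independent of $Y$. Let $\pi(dy)$ be the mean number of class $k$ departures at age $y$ in that schedule. Then
\[
y_k=\frac{\int E[Y-y;\,Y\ge y]\,\pi(dy)}{\int\Pr(Y\ge y)\,\pi(dy)}\in[m_-,m_+].
\]
The same argument applies to idle time, transmission time and selections in operating periods. A selection during a recovery period sees a mean $X$ of $E[Y]$, which is also in $[m_-,m_+]$. Thus $x_0$ and all $x_k$ lie in this interval. The bracket in (\ref{eq:eps}) is a difference of two convex combinations of such numbers, which proves (\ref{eq:bound}).
\end{IEEEproof}

The bound (\ref{eq:bound}) does not depend on the traffic of classes $i,\dots,N$. In particular, it stays fixed as the lowest class drives the queue to saturation. For constant, uniform or Erlang operating periods we can take $m_-=0$ and $m_+=E[Y]$, which gives $|\varepsilon_i|\le pE[R]/\delta_{i-1}$. For class 1, the two-moment parts of (\ref{eq:mPr}) and (\ref{eq:mENo}) are then within one mean recovery period of the exact value, at every stable load.

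\section{Exponential Operating Periods}
\label{sec:exp}

Let $Y$ be exponential with rate $\alpha$. By lack of memory, $I$ and the stationary $X$ have the same law as $Y$. In Theorem~\ref{th:mean} we then have $\varepsilon_i=0$ and $v=\nu p^2E[R^2]$. For $N=1$ this recovers \cite[Eq.~(37)]{afs}. We now solve FP in closed form.

Fix $i$ and $q>0$. Define $\phi>0$ and $r$ by
\begin{equation}
\phi=r+\alpha\bigl(1-\widehat R(r)\bigr),\qquad r=q+\eta_{i-1}(\phi).
\label{eq:root}
\end{equation}
The root is unique, because the right side of the first equation is a bounded concave function of $\phi$ that is positive at zero. Put
\[
h_k(r)=\frac{\alpha E[T_k]}{\alpha+r}+\frac{r\bigl(1-\widehat T_k(\alpha+r)\bigr)}{(\alpha+r)^2}.
\]
Let $C_i$ be the completion time, measured from the start of actual transmission to departure.

\begin{theorem}\label{th:exp}
Under the assumptions of Theorem~\ref{th:main}, with exponential operating periods and the FP discipline,
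\begin{align}
\widehat D_i(q)&=\frac{\phi\,\bigl(\delta_N+\sum_{k>i}\lambda_kh_k(r)\bigr)}{q-\lambda_i(1-\widehat T_i(\phi))}\;\widehat C_i(q),\label{eq:Dexp}\\
\widehat C_i(q)&=\widehat T_i(\alpha+q)+\alpha\widehat R(r)\,\frac{\widehat T_i(\phi)-\widehat T_i(\alpha+q)}{\alpha+q-\phi},\label{eq:Cexp}
\end{align}
where the last quotient is read as a limit if $\phi=\alpha+q$. If second moments are finite, $E[D_i]$ is given by (\ref{eq:mFP}) with
\begin{equation}
\varepsilon_i=0,\qquad L_k=\frac{1-\widehat T_k(\alpha)}\alpha,\qquad J_k=\frac{2(E[T_k]-L_k)}{\alpha}.
\label{eq:LJ}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Holds of length zero are ignored in this proof. As a function of the service received by a packet, failures form a Poisson process of rate $\alpha$. After service $t$, the age $a_t$ of the current hold is distributed as $\min(t,Y)$, and $X$ is an independent copy of $Y$. The identities $L_k=E[a_{T_k}]$ and $\sum_m\ell_m^2=2\int_0^{T_k}a_t\,dt$ give (\ref{eq:LJ}). Moreover,
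\[
e^{-zX_m}(1-e^{-s\ell_m})=s\int_0^{\ell_m}e^{-(s+z)a}e^{-z(X_m-a)}da .
\]
Summing over the holds gives
\[
\beta_k(s,z)=s\widehat Y(z)\,E\Bigl[\int_0^{T_k}e^{-(s+z)a_t}dt\Bigr]=s\widehat Y(z)h_k(s+z).
\]
Also $P_a(z)=\delta_N\widehat Y(z)$.

Let $z^*=r-\phi\in(-\alpha,0)$. By (\ref{eq:root}),
\[
\widehat Y(z^*)=1/\widehat R(r),\qquad\kappa(\phi,z^*)=1,\qquad\Phi_{i-1}(q-z^*)=\phi .
\]
For $s=\phi$, all terms of (\ref{eq:bal}) are analytic in $\Real z>-\min(\alpha,\phi)$, so the equation holds at $z^*$. The term containing $f_i$ vanishes there, and
\begin{equation}
\bigl(q-\lambda_i(1-\widehat T_i(\phi))\bigr)\widehat R(r)\Psi_i(\phi,z^*)=\phi\Bigl(\delta_N+\sum_{k>i}\lambda_kh_k(r)\Bigr).
\label{eq:atroot}
\end{equation}
The right side is positive, so the first factor on the left is positive too.

Suppose that the tagged packet waits from a state with transform $\Psi$, either on arrival or after losing the server at a failure. Its next hold of positive length starts at time $\tau'=\Theta_n$, for the first $n$ with $Z_n>0$ in the level $i-1$ walk. The computations (\ref{eq:init}) and (\ref{eq:step}) remain valid at $z^*$. They show that $e^{-q\Theta_n-z^*Z_n}$ is a nonnegative martingale with finite mean $\Psi(\phi,z^*)$. It is at most one before it is stopped, so optional stopping applies.

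The discipline has no advance knowledge of failures. Hence $X_{\tau'}$ is exponential with rate $\alpha$ and independent of the schedule up to $\tau'$. Therefore
\begin{equation}
E[e^{-q\tau'}]=\Psi(\phi,z^*)/\widehat Y(z^*)=\widehat R(r)\Psi(\phi,z^*).
\label{eq:strict}
\end{equation}
With $\Psi=\Psi_i$, equation (\ref{eq:atroot}) gives the first factor in (\ref{eq:Dexp}). When transmission starts, no higher priority packet is present and $X$ is fresh. So $C_i$ is independent of the wait.

By (\ref{eq:strict}) with $\Psi=e^{-\eta_{i-1}(s)x}\kappa(s,z)$, a non-final hold of length $x$ and the gap after it contribute the factor $\widehat R(r)e^{-rx}$ to $\widehat C_i(q)$. Condition on $T_i=t$. With probability $e^{-\alpha t}$ there is no failure, and the contribution is $e^{-qt}$. Otherwise the last hold has a length $l\in(0,t)$ with density $\alpha e^{-\alpha l}$, and the earlier failures are Poisson on $[0,t-l]$. Given $l$, the contribution is
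\[
e^{-ql}\,\widehat R(r)\,e^{-r(t-l)}e^{-\alpha(1-\widehat R(r))(t-l)}=\widehat R(r)e^{-ql-\phi(t-l)}.
\]
Integration over $l$ and $t$ gives (\ref{eq:Cexp}).
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

\subsection{Exponential operating periods and constant service time}

Table~\ref{tab:cmp} compares the first two moments of $C_2$, obtained from (\ref{eq:Cexp}), with the simulations and approximations reported in \cite[Table~II]{afs}. We read the completion time tabulated there as starting with the actual transmission. The service times are $T_1=3$ and $T_2=5$. The pair $(E[Y],E[R])$ is $(1,0.2)$ in the small scenario and $(75,15)$ in the large one. The exact values are within $0.3\%$ of all sixteen simulated values. The earlier approximations differ from the simulations by up to about $9\%$.

\begin{table}[h]
\centering
\caption{Low priority completion time under FP. The simulated and approximate values are from \cite{afs}.}
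\label{tab:cmp}
\begin{tabular}{|l|l|c|ccc|ccc|}
\hline
&&&\multicolumn{3}{c|}{$E[C_2]$}&\multicolumn{3}{c|}{$E[C_2^2]$}\\
Scenario&$R$&$\lambda_1$&Sim.&Approx.&Exact&Sim.&Approx.&Exact\\
\hline
Small&exponential&0.03&6.62&6.72&6.61&47.01&49.51&47.00\\
Small&exponential&0.05&7.10&7.32&7.10&57.05&62.33&57.13\\
Large&exponential&0.03&6.13&6.12&6.14&77.53&74.96&77.59\\
Large&exponential&0.05&6.26&6.25&6.26&88.37&85.62&88.32\\
Small&constant&0.03&6.61&6.72&6.61&46.76&49.23&46.73\\
Small&constant&0.05&7.10&7.31&7.10&56.69&61.98&56.78\\
Large&constant&0.03&6.14&6.12&6.14&58.40&56.45&58.30\\
Large&constant&0.05&6.26&6.25&6.26&65.00&63.64&65.06\\
\hline
\end{tabular}
\end{table}

In the two-class experiments of \cite{afs}, FP lies between the preemptive and non-preemptive disciplines. This can fail with three classes. Take exponential $Y$ with mean $1$, constant $R=0.2$, service times $(3,3,100)$ and loads $(0.3,0.1,0.1)$. Theorems~\ref{th:mean} and~\ref{th:exp} give $E[D_2]\approx8.09$ under FP, $8.27$ under Pr, and $27.88$ under both Non and ENo. Under FP the middle class is blocked only briefly by the long packets, and its own last hold is protected from class 1.

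\subsection{Constant operating periods}

Consider one class with constant $Y$, $R$ and $T\le Y$. Then $v=0$, and Theorem~\ref{th:mean} gives
\[
\Bigl|E[D]-\frac{\lambda T^2}{2p\,\delta_1}-\frac Tp\Bigr|\le R .
\]
The equilibrium approximation of \cite[Sec.~III-E and Eq.~(26)]{afs} lets each queued packet meet a recovery period with probability $T/Y$, and inserts the resulting completion time in the Pollaczek--Khinchine formula. That completion time has mean $T/p$ and variance $R^2(T/Y)(1-T/Y)$. As $\delta_1\downarrow0$, the ratio of the approximate to the exact average system time therefore tends to
\[
1+(1-p)^2\Bigl(\frac YT-1\Bigr).
\]
This equals $5/3$ for $Y=75$, $R=15$ and $T=3$. It is unbounded as $Y/T$ grows with $p$ fixed, so the approximation can be wrong by an arbitrarily large factor.

\section{Conclusion and Future Work}
\label{sec:concl}

We obtained the exact system time transform of each class of a stable Poisson priority queue with general operating, recovery and service times, under four service-resume disciplines. One balance equation per class gives the state found on arrival, and a random walk passage gives the channel state when the packet takes the server. Under finite second moments, the same two tools give the average system time. For exponential operating periods, they solve preemption in case of failure in closed form.

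For general operating periods the solution consists of nested integrals and, for FP, a series. We have not studied how to evaluate these efficiently. Other open directions are service that is repeated after an interruption and channels with different rates, to which the passage representation (\ref{eq:walk}) does not apply as it stands.

\end{document}
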